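# The Memory Cost of a Single Weight: Tight Bounds for Sketching Linear Classifiers over Random Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the memory needed to estimate the weights of an $\ell_2$-regularized linear classifier from a long stream of independent or randomly ordered examples. In high dimension, with regularization $\lambda$ and Count-Sketch accuracy $\epsilon$, the answer is $\epsilon^{-2}$ bits for the square loss, $\lambda^{-1}+\epsilon^{-2}$ for the logistic loss, $\lambda^{-1}\epsilon^{-2}$ for the smoothed hinge loss, and $\lambda^{-2}\epsilon^{-4}$ for the hinge loss. Our algorithms read polynomially many examples, or quasi-polynomially many for the square loss. The terms involving $\lambda$ are necessary even for a single weight named in advance, and the lower bounds weaken only polylogarithmically with the length of the stream. Likewise, on data separable with margin $\gamma$, classifying one test point that is known before training requires $\tilde\Omega(\gamma^{-2})$ bits, as much as learning an entire classifier.

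## 1 Introduction

Sketches make it possible to find the frequent items of a data stream without keeping a counter for every item. Tai, Sharan, Bailis and Valiant (2018) asked for the analogous tool in machine learning: a small summary that recovers the important weights of a linear classifier too large to store. Their Weight-Median Sketch does this on randomly ordered streams. For smooth losses and examples of unit $\ell_1$-norm, it estimates each weight of the optimal classifier $w_*$ to within $\epsilon\|w_*\|_1$ using $O(\lambda^{-2}\epsilon^{-4}\log^3 d)$ counters.

This bound removes the dimension $d$ but introduces the regularization parameter $\lambda$, which is as small as $10^{-6}$ in their experiments. Is a polynomial dependence on $1/\lambda$ inherent?

The question is already unclear for a single weight. Suppose that an analyst wants to know whether one given word counts for or against a message being spam. The frequency of that word takes one counter. Its weight depends on the weights of all the other words. However, the stream is effectively endless, so an algorithm might recompute those weights from fresh examples whenever it needs them. For least squares this works, and polylogarithmic memory suffices.

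In this work, we show that it fails for classification, and we find the right amount of memory for each standard loss.

| Loss | One named weight | All weights | Examples read |
|---|---|---|---|
| Square | $1$ | $\epsilon^{-2}$ | quasi-polynomial |
| Logistic | $\lambda^{-1}$ | $\lambda^{-1}+\epsilon^{-2}$ | polynomial |
| Smoothed hinge | $\lambda^{-1}\epsilon^{-2}$ | $\lambda^{-1}\epsilon^{-2}$ | polynomial |
| Hinge | $\lambda^{-2}\epsilon^{-4}$ | $\lambda^{-2}\epsilon^{-4}$ | polynomial |

*Table 1: Optimal memory in bits, up to polylogarithmic factors, for $\|x\|_2\le1$ and error $\epsilon\max\{1,\|w_*\|_2\}$. Each entry is capped at $d$.*

The idea behind the lower bounds is to make the sign of one weight depend on the projections of the examples onto a hidden direction. Any coordinate of this direction is easy to learn. An algorithm that holds only a small part of the direction, however, sees each projection blurred. We place all information about the sign in the high frequencies that this blur removes.

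Our contributions are as follows:

- We prove tight memory lower bounds for estimating one weight and for making one prediction. They hold for multiple passes and for superpolynomially long streams.
- We give a recursive sketch for logistic regression that reaches any inverse-polynomial accuracy with $\tilde O(1/\lambda)$ bits of working memory. The costs of regularization and of accuracy therefore add.
- We show that a simple variant of the Weight-Median Sketch achieves an $\ell_2$ guarantee and is optimal for the hinge and smoothed hinge losses.

## 2 Related Work

**Learning Compressed Classifiers.** Random projection preserves margins (Arriaga and Vempala, 2006) and underlies feature hashing (Weinberger et al., 2009). Tai et al. (2018) combine it with the Count-Sketch (Charikar et al., 2002) to recover weights, and give no lower bound. Zhang et al. (2014) recover $w_*$ from the dual solution of a projected problem and iterate this step, storing the full iterate. Our Lemma 7 is a version of their argument. What is new in our algorithm is running the iteration without storing its iterates.

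**Memory-Sample Tradeoffs.** Many lower bounds for independent examples decay polynomially with the stream length (Steinhardt and Duchi, 2015; Brown et al., 2022; Garg et al., 2026). Others concern problems that are hard for statistical queries (Raz, 2016; Pensia et al., 2027). Our problems are strongly convex, and gradient descent solves them. Dagan et al. (2019) and Andoni et al. (2020) prove space lower bounds for outputting an entire linear predictor from a short or adversarially ordered stream.

**Non-Interactive Learning.** The closest earlier lower bound is due to Dagan and Feldman (2020). They show that learning a margin-$\gamma$ halfspace takes $\exp(\gamma^{-c})$ non-adaptive statistical queries for any $c<2/5$, and deduce bounds of order $\gamma^{-c}$ on non-interactive communication per example. We borrow their idea of hiding moment-matched distributions along a secret direction. Our bounds apply to adaptive algorithms and have the optimal exponent $2$.

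**Gap-Hamming Distance.** Rao and Yehudayoff (2022, Theorem 7), strengthening Chakrabarti and Regev (2012), prove that the characteristic function of an inner product decays on large rectangles. Inequality (6) below is a form of their estimate, which we derive with explicit constants from Beckner's inequality. Lemma 4 is a variant of the dual polynomial of Špalek (2008).

## 3 Background

**Conventions and Notation.** Unmarked norms are Euclidean or operator norms. We write $\kappa=1/\lambda$ and assume $\lambda\le1/40$ and $\epsilon\le1/2$. The letters $c,C$ denote positive constants. Tildes hide polylogarithmic factors in $d,\kappa,1/\epsilon,1/\gamma$.

### 3.1 Random Projections

A *sign matrix* is a random $R\in\{\pm m^{-1/2}\}^{m\times d}$ whose entries are uniform and $r$-wise independent, for a sufficiently large polylogarithmic $r$. It is stored as a seed of polylogarithmic length, and $\|R\|^2\le d$ always.

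**Lemma 1.** *(a) For fixed $u,x$, the variable $\langle Ru,Rx\rangle$ has mean $\langle u,x\rangle$ and variance at most $2\|u\|^2\|x\|^2/m$.*

*(b) Let $0\preceq A\preceq I$ and $0<\theta<1$. If $m\ge C\theta^{-2}(\operatorname{tr}A+\log(d/\delta))$ and $r\ge C\log(d/\delta)$, then $X=A^{1/2}(R^TR-I)A^{1/2}$ satisfies $\|X\|\le\theta$ with probability at least $1-\delta$.*

*Proof.* Part (a) is the usual fourth-moment calculation. For fully independent entries, Koltchinskii and Lounici (2017, Theorem 9) give $\|X\|\le C(\sqrt\alpha+\alpha)$ with probability $1-e^{-t}$ for $t\ge1$, where $\alpha=(\operatorname{tr}A+t)/m$. Hence $\mathbb E\operatorname{tr}X^j\le d(\theta/2)^j$ for the least even $j\ge\log_2(d/\delta)$. This moment is unchanged under $2j$-wise independence, and Markov's inequality gives (b). ∎

### 3.2 Stochastic Gradient Descent

We use the following standard bound.

**Lemma 2.** *Let $z_*$ minimize $F(z)+\frac\lambda2\|z\|^2$, with $F$ convex. Let $z_1=0$ and $z_{t+1}=-\frac\kappa t\sum_{i\le t}\zeta_i$. Suppose that $\mathbb E\|\zeta_t\|^2\le V$ and that the conditional mean of $\zeta_t$ is within $\eta$ of a subgradient of $F$ at $z_t$. Then*
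$$\mathbb E\|z_{t+1}-z_*\|^2\le\kappa^2\big(\eta^2+4V(1+\ln t)/t\big).$$

*Proof.* We have $z_{t+1}=z_t-\frac\kappa t(\lambda z_t+\zeta_t)$ and $\mathbb E\|\lambda z_t+\zeta_t\|^2\le4V$. With $D_t=\mathbb E\|z_t-z_*\|^2$, strong convexity gives
$$D_{t+1}\le(1-2/t)D_t+2\kappa\eta\sqrt{D_t}/t+4V\kappa^2/t^2.$$
Thus $tD_{t+1}\le(t-1)D_t+\kappa^2(\eta^2+4V/t)$, which telescopes. ∎

Rounding the $\zeta_t$ to finite precision is absorbed in $\eta$ and $V$.

### 3.3 Complex Hypercontractivity

For $h:\{\pm1\}^n\to\mathbb C$, let $T_zh(v)=\mathbb E_g\big[h(g)\prod_j(1+zv_jg_j)\big]$. This expectation and the norms below use the uniform measure.

**Lemma 3** (Beckner, 1975, Lemmas 1 and 2). *If $1<r\le2$ and $z=i\sqrt{r-1}$, then $\|T_zh\|_{r/(r-1)}\le\|h\|_r$.*

## 4 Problem Statement

We observe $T$ independent labeled examples from the unit ball of $\mathbb R^d$. We multiply each feature vector by its $\pm1$ label and call the result $x$. The classifier $w_*$ minimizes
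$$L(w)=\mathbb E\,\ell(\langle w,x\rangle)+\tfrac\lambda2\|w\|^2.$$
With $f=-\ell'$, it is characterized by
$$w_*=\kappa\,\mathbb E[f(\langle w_*,x\rangle)\,x],\tag{1}$$
where a suitable subgradient is chosen at any kink.

The square loss is $\frac12(1-t)^2$, the logistic loss is $\ln(1+e^{-t})$, and the hinge loss is $(1-t)_+$. The smoothed hinge loss has $f(t)=\min\{1,(1-t)_+\}$ and $\ell(1)=0$.

An algorithm with budget $B$ keeps $B$ bits between examples. It may inspect the current example in full and compute without restriction. Our lower bounds also grant it a free clock and a free random string. Our algorithms pay for both.

**Definition 1 (Weight Estimation).** An estimate $\hat w_i$ is *accurate* if $|\hat w_i-(w_*)_i|\le\epsilon\max\{1,\|w_*\|\}$. In the *one-weight problem*, $i$ is given before the stream. In the *all-weights problem*, the final memory state must yield accurate estimates for all $i$. Both require success probability $2/3$.

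This is the $(\epsilon,2)$-approximate weight estimation problem of Tai et al., with a floor of $1$ so that the required stream length does not depend on $1/\|w_*\|$.

**Random Order.** Tai et al. instead permute a fixed dataset and target its empirical minimizer. Our upper bounds transfer to that model: the first $t$ entries of a random permutation are within total variation distance $t^2/(2T)$ of independent draws.

Conversely, an independent stream is randomly ordered. For a $1$-Lipschitz loss, strong convexity and (1) show that its empirical minimizer has mean squared distance at most $\kappa^2/T$ from $w_*$. So the lower bounds of Table 1 transfer when $T\ge C\kappa^2/\epsilon^2$, at the cost of a factor $2$ in $\epsilon$.

## 5 Estimating Weights in Small Memory

### 5.1 Medians of Projected Classifiers

Our first algorithm is a variant of the Weight-Median Sketch in which the repetitions are trained separately.

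> **Algorithm 1: Median Sketch**
>
> **Train.** Repeat $O(\log d)$ times on fresh examples: draw a sign matrix $R$ with $m$ rows, and use Lemma 2 to find an approximate minimizer $z$ of $\mathbb E\,\ell(\langle z,Rx\rangle)+\frac\lambda2\|z\|^2$.
>
> **Query($i$).** Return the median of $\langle Re_i,z\rangle$ over the repetitions.

### 5.2 A Recursive Sketch for Logistic Regression

Let $N=2d\kappa/\epsilon$ and $K=\lceil C\log N\rceil$, and let $J$ be the least integer with $K^J\ge8/\epsilon$. Sign matrices now have $m=\lceil C\kappa K^3\rceil$ rows.

A *stored vector* is a sum of a bounded number of terms $R^Ta$, with the seed of $R$ and the vector $a\in\mathbb R^m$ in memory. We represent an iterate $w\in\mathbb R^d$ by a *generator*: a procedure that reads fresh examples and returns a random stored vector with mean $w$.

**Refinement.** Given $w$ and a sign matrix $R$, define
$$z_*=\arg\min_z\ \mathbb E\,\ell(\langle w+R^Tz,x\rangle)+\tfrac\lambda2\|Rw+z\|^2,\qquad w^+=\kappa\,\mathbb E[f(\langle w+R^Tz_*,x\rangle)\,x].\tag{2}$$
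We will show that $w^+$ is $K$ times closer to $w_*$ than $w$ is.

**Prediction from Noisy Copies.** Substituting a noisy copy of $w$ into $f$ introduces bias. As in Cesa-Bianchi et al. (2011), we instead use independent copies in a Taylor series. Given a fixed stored vector $\nu_0$ and independent generator outputs $\nu_1,\dots,\nu_K$, set
$$\phi_z(x)=\sum_{j=0}^K\frac{f^{(j)}(\langle\nu_0+R^Tz,x\rangle)}{j!}\prod_{i=1}^j\langle\nu_i-\nu_0,x\rangle,\qquad\tilde w=\kappa\,\mathbb E_x[\phi_z(x)\,x].\tag{3}$$
The vector $\tilde w$ is random through $\nu_1,\dots,\nu_K$. We write $w'$ for its mean.

**Noise Control.** The factor $\kappa$ in (3) amplifies noise along the large eigenvectors of $\Sigma=\mathbb E\,xx^T$. Averaging this noise away would take polynomially many recursive calls per level. We cancel it instead, using a Nyström approximation (Williams and Seeger, 2000) as a control variate. For a sign matrix $Q$, let
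$$\mu=\lambda/16,\qquad H=Q\Sigma Q^T+\mu I,\qquad P=\Sigma Q^TH^{-1}Q,\qquad\bar P=I-P.$$
These matrices are never stored. Lemma 9 applies them using fresh examples.

> **Algorithm 2: Recursive Sketch**
>
> **Initialization.** Draw $Q$. Let $\mathrm{Gen}_0$ return $0$.
>
> **Stage $j=0,\dots,J-1$**, where $w$ is the mean of $\mathrm{Gen}_j$:
> 1. Draw a sign matrix $S_0$ and store $\nu_0\approx S_0^TS_0w$.
> 2. Draw $R$ and store $z\approx z_*$, found by Lemma 2 with $\zeta=-\phi_z(x)Rx+\lambda R\nu_1$ and fresh $\nu_1,\dots,\nu_K,x$ at each step.
> 3. Store estimates of $H^{-1}Qw'$ and $H^{-1}Q\Sigma w'$. These represent $Pw'$ and $P^Tw'$.
>
> **Function $\mathrm{Gen}_{j+1}$.** Call $\mathrm{Gen}_j$ exactly $K$ times, which defines $\tilde w$. Draw a fresh sign matrix $S$ and return an approximation to
> $$P^Tw'+\bar P^TS^TS\,(Pw'+\bar P\tilde w).\tag{4}$$
>
> **Output.** Average the desired coordinate, or the desired sketch, over calls to $\mathrm{Gen}_J$.

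## 6 Theoretical Analysis

We state the lower bounds first and then the matching guarantees. All proofs are in Appendix A.

### 6.1 Lower Bounds

Let $\Lambda=\log(Td)$. We say that a problem *requires memory $M$* if, whenever $\min\{d,M/\Lambda^3\}\ge C\Lambda^3$, every $p$-pass algorithm solving it satisfies
$$pB\ge c\,\min\{d,\ M/\Lambda^3\}.$$

**Theorem 1.** *The one-weight problem, even with success probability $0.6$, requires memory*

*(a) $\kappa$, for every convex loss $\ell\ge0$ with $\ell(0)>0$ and $\lim_{t\to\infty}\ell(t)=0$, with constants depending on $\ell$;*

*(b) $\kappa/\epsilon^2$, for the smoothed hinge loss;*

*(c) $\kappa^2/\epsilon^4$, for the hinge loss.*

A distribution has *margin $\gamma$* if some unit vector $w$ has $\langle w,x\rangle\ge\gamma$ almost surely.

**Theorem 2.** *Each of the following problems requires memory $\gamma^{-2}$.*

*(a) The distribution has margin $\gamma$. A test example is drawn from it, and its unlabeled feature vector is freely readable throughout training. Predict its label with error probability at most $1/9$.*

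*(b) Decide, with success probability $0.6$, whether the distribution has margin $\gamma$ or every $w$ has $\Pr[\langle w,x\rangle\le0]\ge1/9$.*

Both problems can be solved with $\tilde O(\gamma^{-2})$ bits by learning a whole classifier after random projection (Arriaga and Vempala, 2006).

**Stream Length.** Take $\kappa=d^2$ in Theorem 1(a). A one-pass algorithm that estimates one logistic regression weight needs $\Omega(d)$ bits or $\exp(\Omega(d^{1/3}))$ examples. With $\tilde O(d)$ bits, polynomially many examples suffice.

**Weight Sparsity.** In the instances for Theorem 1(a), the data are separable and the named weight has magnitude at least $0.98\|w_*\|$. Even its sign is hard to find.

**The $\ell_1$ Guarantee.** A polynomial dependence on $1/\lambda$ is also necessary in the setting of Tai et al., where $\|x\|_1\le1$ and the error is $\epsilon\|w_*\|_1$. Appendix A.2 gives a lower bound of $\tilde\Omega(\min\{d,\lambda^{-1/3}\})$ for the logistic loss on streams of up to quasi-polynomial length.

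### 6.2 Upper Bounds

Each algorithm below makes one pass and succeeds with probability at least $0.9$.

**Theorem 3.** *Let $\ell$ be convex, nonincreasing and $1$-Lipschitz. Algorithm 1 solves the all-weights problem with $\tilde O(\kappa^2/\epsilon^2)$ examples and $\tilde O(\kappa^2/\epsilon^4)$ bits. If $\ell'$ is $1$-Lipschitz, then $\tilde O(\kappa/\epsilon^2)$ bits suffice.*

**Theorem 4.** *For the logistic loss, Algorithm 2 reads $N^{O(1)}$ examples. It solves the one-weight problem with $\tilde O(\kappa)$ bits and the all-weights problem with $\tilde O(\kappa+\epsilon^{-2})$ bits.*

**Theorem 5.** *For the square loss, $N^{O(\log N)}$ examples suffice to solve the one-weight problem with $O(\log^3N)$ bits and the all-weights problem with $\tilde O(\epsilon^{-2})$ bits.*

**Corollary 1.** *Suppose that $T$ is at least the length required above and at most quasi-polynomial in $N$. For each entry $M$ of Table 1, the optimal one-pass memory is $\tilde\Theta(\min\{d,M\})$.*

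## 7 Discussion

**The Choice of Loss.** A sketch with $m$ rows reveals each prediction $\langle w,x\rangle$ up to noise of order $\|w\|/\sqrt m$. The logistic loss is analytic, so constant noise can be removed by a Taylor expansion. A kink in $\ell$ or $\ell'$ makes the optimal weights sensitive to the data at every scale. Theorem 1 shows that no other use of the memory avoids this cost.

**Limitations.** Algorithm 2 reads a large polynomial number of examples and is not intended as a practical method. We do not determine the memory for the square loss on streams of polynomial length, or the optimal exponent under the $\ell_1$ guarantee. Our hard examples are dense, so the lower bounds do not cover streams in which an entire example fits in memory.

## 8 Conclusions

We have characterized the memory needed for weight estimation on long random streams under four standard losses. For least squares, more data can replace almost all of the memory. For classification losses it cannot: one weight already costs $\tilde\Omega(1/\lambda)$ bits in high dimension, and the smoothness of the loss determines the further cost of accuracy.

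## A Proofs

### A.1 Hiding a Bit from Small Memory

Let $k=\lceil\ln(800Td^2)\rceil$, let $q$ be a positive multiple of $4$, and suppose that
$$n:=5000k^3q^2\le d-2.\tag{5}$$

**Lemma 4.** *There is a real function $\psi$ on $\{0,\dots,4k^2\}$ with $\psi(0)=1$ and $\sum_a|\psi(a)|\le4$, such that $\sum_a\psi(a)h(a)=0$ for every polynomial $h$ of degree at most $k$.*

*Proof.* Let $r_j=\binom{2k}{k+j}/\binom{2k}{k}\le1$, write $\delta_a$ for the indicator of $a$, and set
$$\psi=\sum_{j=-k}^k\frac{(-1)^jr_j}{1-4j^2}\,(\delta_{4j^2}-\delta_1).$$
Then $\psi(0)=1$ and $\sum|\psi|\le2\big(1+2\sum_{j\ge1}\frac1{4j^2-1}\big)=4$. The quotient $(h(4j^2)-h(1))/(1-4j^2)$ is a polynomial in $j$ of degree less than $2k$. The sum $\sum_a\psi(a)h(a)$ is a multiple of its $2k$-th finite difference, so it vanishes. ∎

Define $\Psi$ on the integers by $\Psi(qa)=\psi(a)$, and $\Psi=0$ elsewhere.

**Lemma 5.** *Let $\Pi(v,g)\in\{0,1\}$ be the output of a deterministic two-party protocol that exchanges at most $n/3$ bits. For independent uniform $v,g\in\{\pm1\}^n$,*
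$$\big|\mathbb E[\Pi(v,g)\,\Psi(\langle v,g\rangle)]\big|\le4e^{-k}.$$

*Proof.* Write $[\omega]$ for the distance from $\omega$ to $\frac\pi2\mathbb Z$. We first show that
$$\big|\mathbb E[\Pi(v,g)e^{i\omega\langle v,g\rangle}]\big|\le\exp\big(-\tfrac n4\sin^2[\omega]\big).\tag{6}$$
Let $0<\omega\le\pi/4$. Then
$$e^{i\omega\langle v,g\rangle}=\cos^n\omega\,\prod_j(1+i\tan\omega\cdot v_jg_j).$$
Apply Lemma 3 with $r=1/\cos^2\omega$, followed by Hölder's inequality. A rectangle of measure $\alpha$ contributes at most $\cos^n\omega\cdot\alpha^{\cos^2\omega}$ in absolute value.

The set $\{\Pi=1\}$ is a disjoint union of at most $2^{n/3}$ rectangles. By concavity, the total is at most
$$\cos^n\omega\cdot2^{(n/3)\sin^2\omega}\le\exp\big(-(\tfrac12-\tfrac{\ln2}3)\,n\sin^2\omega\big),$$
which gives (6). The case $\omega=0$ is trivial, and negative $\omega$ follows by conjugation. Shifting $\omega$ by $\pi/2$ multiplies the kernel by $i^n\prod_jv_j\prod_jg_j$. These factors can be absorbed into the indicators of the two sides of each rectangle without changing their norms. This proves (6) for all $\omega$.

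Now write
$$\Psi(\xi)=\frac1{2\pi}\int_{-\pi}^\pi\hat\Psi(\omega)e^{i\omega\xi}\,d\omega,\qquad\hat\Psi(\omega)=\sum_a\psi(a)e^{-i\omega qa}.$$
We have $|\hat\Psi|\le4$, and $\hat\Psi$ has period $\pi/2$ because $4\mid q$. Let $\omega_0=1/(30kq)$.

If $[\omega]\le\omega_0$, then Lemma 4 and Taylor's theorem give
$$|\hat\Psi(\omega)|\le4(4k^2q\omega_0)^k/k!\le4(4e/30)^k\le4e^{-k}.$$
If $[\omega]>\omega_0$, then (6) is at most $\exp(-0.9\,n\omega_0^2/4)\le e^{-k}$, by (5). Integrating over $\omega$ completes the proof. ∎

Given a key $v\in\{\pm1\}^n$ and a bit $b\in\{\pm1\}$, a *probe* is a pair $(g,t)$ drawn as follows. The vector $g\in\{\pm1\}^n$ has probability proportional to $|\Psi(\langle v,g\rangle)|$, and $t=b\operatorname{sign}\Psi(\langle v,g\rangle)$. The probe is *flat* if $\langle v,g\rangle=0$.

Since $n$ is even, $0$ is the most likely value of $\langle v,g\rangle$ for uniform $g$. Consequently:

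- The normalizer $Z=\mathbb E_g|\Psi(\langle v,g\rangle)|$ is independent of $v$ and is at least $1/(n+1)$.
- A probe is flat with probability $\rho\ge1/4$, independent of $v$ and $b$.
- A flat probe has $t=b$, and its $g$ is uniform among the sign vectors orthogonal to $v$. In particular, $g$ and $-g$ are equally likely.
- Every other probe has $\langle v,g\rangle\ge q$.

A *probe family* consists of distributions $\mathcal D_{v,b}$ of the following form. With a fixed probability, $x$ is a fixed function of a fresh probe. Otherwise it is drawn from a law that depends only on $v$. As a labeled example, $x$ is presented as $(yx,y)$ with $y$ an independent uniform sign.

**Lemma 6.** *Let an algorithm with $pB\le n/7$ read $T$ examples from a probe family and output a bit $o$. For uniform $v$,*
$$\mathbb E_v\big|\Pr\nolimits_{v,+}[o=1]-\Pr\nolimits_{v,-}[o=1]\big|\le\frac1{100d}.$$

*Proof.* Flip $o$ as a function of $v$ so that each difference is nonnegative. Then change the examples from $b=-1$ to $b=+1$ one at a time. Two consecutive hybrids differ only when the changed example is a probe, so condition on that event.

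Give this probe $(g,t)$ to Bob. Give $v$ to Alice, who generates all the other examples. The players simulate the algorithm by exchanging its state twice per pass, and Alice announces the flipped output. This takes $2pB+1\le n/3$ bits.

Fix all remaining randomness, which is independent of $(v,g)$. Let $\Pi_t(v,g)$ be the output when Bob's sign is $t$. The two hybrids differ by
$$\frac1Z\,\mathbb E\big[\Psi(\langle v,g\rangle)\,(\Pi_{+1}(v,g)-\Pi_{-1}(v,g))\big],$$
where $v,g$ are now independent and uniform. By Lemma 5, this is at most $8de^{-k}$. The sum over the $T$ steps is at most $1/(100d)$. ∎

To prove that a problem requires memory $M$, we take the largest admissible $q$ with
$$n\le\min\{d-2,\ c_0M/k^3\},\tag{7}$$
where $c_0$ is a small constant. The hypothesis $\min\{d,M/\Lambda^3\}\ge C\Lambda^3$ ensures that $q$ exists. Then $n$ is within a factor $4$ of the right side of (7). It remains to construct a probe family on which solving the problem reveals $b$.

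We write vectors as triples in $\mathbb R\times\mathbb R\times\mathbb R^n$, padded with zeros, and set $\bar v=(0,0,v/\sqrt n)$. The named weight is the first coordinate.

### A.2 Proof of Theorem 1

**Part (a).** The loss is nonincreasing and has negative right derivative at $0$. Hence $\ell(u)+u^2/2$ attains its minimum value $\ell_0$ at some $u_0>0$.

Let $\tau=\sqrt{\lambda/\rho}\le1/2$, and let every example be $x=(\tau t,0,g/(2\sqrt n))$. We compare $w_*$ with $w^\circ=(bu_0/\tau)e_1$.

Keep only the flat probes and apply Jensen's inequality over $g$. Strong convexity of $\ell(u)+u^2/2$ then gives, for every $w$,
$$L(w)\ge\rho\,\ell(b\tau w_1)+\tfrac\lambda2\|w\|^2\ge\rho\ell_0+\tfrac\lambda2\|w-w^\circ\|^2.$$
For $\theta>0$, the vector $w^\circ+(u_0+\theta)(2n/q)\bar v$ has inner product $u_0$ with each flat probe and at least $\theta$ with every other probe. Its objective value is therefore at most
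$$\rho\ell_0+\ell(\theta)+2\lambda(u_0+\theta)^2n^2/q^2.$$
Using $\lambda\|w^\circ\|^2=\rho u_0^2$ and $n^2/q^2=5000k^3n$, we obtain
$$\frac{\|w_*-w^\circ\|^2}{\|w^\circ\|^2}\le\frac{8\ell(\theta)+80000\,\lambda k^3n\,(u_0+\theta)^2}{u_0^2}.\tag{8}$$

Choose $\theta$ to be a large constant, and then choose $c_0$ small in (7) with $M=\kappa$. The right side of (8) is then at most $10^{-4}$, so $b(w_*)_1\ge0.98\|w_*\|$. Since $\kappa\ge C\Lambda^6$, we also have $\|w^\circ\|=u_0\sqrt{\rho\kappa}\ge2$, and hence $\|w_*\|\ge1$. Every accurate estimate therefore has sign $b$, and Lemma 6 gives $pB>n/7$.

**Parts (b) and (c).** Here we choose the classifier first, and then add examples that make it optimal. Set
$$h=\frac q{4n},\qquad f_0=f(1-h/4),\qquad\tau=\sqrt{\frac{\lambda h}{16f_0}},\qquad\alpha=\frac{\kappa\tau\rho f_0}4,\qquad\beta=2\Big(1-\frac h4-\tau\alpha\Big).$$
Thus $f_0=1$ for the hinge loss and $f_0=h/4$ for the smoothed hinge loss. In both cases $\tau\le1/2$, $\tau\alpha=\rho h/64$ and $\beta\in[1,2]$. The distribution is:

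| Example $x$ | Probability |
|---|---|
| probe $(\tau t,\ 1/2,\ g/(2\sqrt n))$ | $1/4$ |
| $-e_2/2$ | $\rho f_0/4$ |
| $e_2/4$ | $4\lambda\beta/f(\beta/4)$ |
| $\bar v$ | $\lambda/(2f(1/2))$ |
| $0$ | the remainder |

Since $f\ge1/2$ on $(-\infty,1/2]$, the first four probabilities total at most $1/2+17\lambda\le1$.

We claim that $w_*=b\alpha e_1+\beta e_2+\bar v/2$. This vector has inner product $1-h/4$ with each flat probe. With every other probe it has inner product at least $1+3h/4-2\tau\alpha>1$, where $f$ vanishes. The first four rows of the table therefore contribute
$$\lambda b\alpha\,e_1+\frac{\rho f_0}8e_2,\qquad-\frac{\rho f_0}8e_2,\qquad\lambda\beta e_2,\qquad\frac\lambda2\bar v$$
to the expectation in (1). Their sum is $\lambda$ times the claimed vector, which proves the claim.

We have $\max\{1,\|w_*\|\}\le\alpha+3$, so an accurate estimate has sign $b$ whenever $\alpha>6\epsilon$. Moreover,
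$$\alpha^2\ge\frac{\kappa f_0h}{4096},\qquad h^2=\frac1{80000k^3n}.$$
For the smoothed hinge loss this gives $\alpha^2\ge c\kappa/(k^3n)$. For the hinge loss it gives $\alpha^4\ge c\kappa^2/(k^3n)$. Thus (7), with $M=\kappa/\epsilon^2$ and $M=\kappa^2/\epsilon^4$ respectively, ensures $\alpha>6\epsilon$. Lemma 6 completes the proof. ∎

**The $\ell_1$ guarantee.** For the logistic loss, choose $n$ as large as possible subject to (5) and $n^3\log^2n\le c_0\kappa/k^3$. Run part (a) with regularization $(n+1)\lambda$ and $\theta=C\log n$. The right side of (8) is then at most $10^{-4}/(n+1)$, so $\|w_*-w^\circ\|_1\le0.01\|w^\circ\|_1$.

Now divide the examples by $\sqrt{n+1}$ and the regularization by $n+1$. This makes $\|x\|_1\le1$ and only rescales $w_*$. An estimate with error $\frac12\|w_*\|_1$ reveals $b$, so again $pB>n/7$.

### A.3 Proof of Theorem 2

Let $x=(t/2,0,g/(2\sqrt n))$. The vector $w=\frac{bq}{2n}e_1+\bar v$ has norm at most $2$ and satisfies $\langle w,x\rangle\ge q/(4n)$. The margin is therefore at least $q/(8n)=(320000k^3n)^{-1/2}$. This is at least $\gamma$ by (7) with $M=\gamma^{-2}$.

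**Part (a).** Let $v$ and $b$ be uniform. With probability at least $1/4$, the test example is flat. Its feature vector then encodes $t'=yb$ and $g'=yg$, where $y$ is its label.

Conditional on flatness and on $(t',g')$, the bit $b$ is uniform. Independently of $b$, the key $v$ is uniform among the sign vectors orthogonal to $g'$. Predicting $y$ is equivalent to predicting $b$.

Fix $(t',g')$ inside the algorithm and apply Lemma 6. Conditioning $v$ on an event of probability at least $1/d$ increases the bound to at most $1/100$. The overall error probability is thus at least $\frac14\cdot0.495>\frac19$.

**Part (b).** Replace each example by $e_1$ with probability $1/9$. If $b=+1$, the same $w$ still certifies margin $\gamma$.

Suppose that $b=-1$. A vector with $w_1\le0$ fails on $e_1$. A vector with $w_1>0$ fails on at least one flat probe in each pair $\pm g$, and hence with probability at least $\frac89\cdot\frac18=\frac19$. The answer therefore reveals $b$, and Lemma 6 applies. ∎

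### A.4 Proof of Theorem 3

By Cauchy-Schwarz, for every square-integrable function $h$,
$$\mathbb E[h(x)\,x]=\Sigma^{1/2}u\quad\text{for some $u$ with }\|u\|^2\le\mathbb Eh^2.\tag{9}$$

**Lemma 7.** *Let $\ell$ be convex, nonincreasing and $1$-Lipschitz. Fix $w$ and $R$, and define $w^+$ by (2). Set $\Delta=w^+-w_*$ and $e(x)=\langle w_*-w,(R^TR-I)x\rangle$. Then:*

*(a) $\|R\Delta\|^2\le\kappa\,\mathbb E|e|$.*

*(b) If $\ell'$ is $1$-Lipschitz, then $2\|R\Delta\|^2\le\kappa\,\mathbb Ee^2$.*

*(c) If in addition the conclusion of Lemma 1(b) holds for $A=\Sigma(\Sigma+\lambda I)^{-1}$ and $\theta=1/2$, then $\|\Delta\|^2\le\kappa\,\mathbb Ee^2$.*

*Proof.* Optimality in (2) gives $z_*=R(w^+-w)$. Let
$$h(x)=f(\langle w+R^Tz_*,x\rangle)-f(\langle w_*,x\rangle),$$
so that $\Delta=\kappa\,\mathbb E[h(x)x]$ and $|h|\le1$. The two arguments of $f$ differ by $\langle R\Delta,Rx\rangle+e(x)$. Since $f$ is nonincreasing, the product of this difference with $h(x)$ is nonpositive. Taking expectations gives $\lambda\|R\Delta\|^2+\mathbb E[he]\le0$, which proves (a).

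If $f$ is $1$-Lipschitz, the product is at most $-h(x)^2$. Using $|he|\le(h^2+e^2)/2$, we obtain
$$2\|R\Delta\|^2+\kappa\,\mathbb Eh^2\le\kappa\,\mathbb Ee^2,\tag{10}$$
which proves (b).

For (c), write $\Delta=\kappa\Sigma^{1/2}u$ as in (9). Then $\Delta=A^{1/2}a$ for $a=\kappa(\Sigma+\lambda I)^{1/2}u$, and $\|a\|^2\le\|\Delta\|^2+\kappa\,\mathbb Eh^2$. The hypothesis gives $\|\Delta\|^2-\|R\Delta\|^2\le\|a\|^2/2$. Hence $\|\Delta\|^2$ is at most the left side of (10). ∎

To prove the theorem, take $w=0$, so that $z_*=Rw^+$. Since $\|Re_i\|=1$,
$$|\langle Re_i,z\rangle-(w_*)_i|\le\|z-z_*\|+\|R\Delta\|+|\langle Re_i,Rw_*\rangle-(w_*)_i|.$$

With probability $0.99$ over $R$, we have $\mathbb E_x\|Rx\|^2\le100$. Lemma 2 then makes the first term at most $\epsilon/3$ with probability $0.99$ after $\tilde O(\kappa^2/\epsilon^2)$ steps.

By Lemmas 1(a) and 7, the second term has mean square at most $\kappa\|w_*\|\sqrt{2/m}$ in general, and at most $\kappa\|w_*\|^2/m$ in the smooth case. The third term has mean square at most $2\|w_*\|^2/m$.

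Taking $m=C\kappa^2/\epsilon^4$, or $m=C\kappa/\epsilon^2$ in the smooth case, makes each repetition accurate for a fixed $i$ with probability $0.9$. A median of $O(\log d)$ repetitions and a union bound over $i$ finish the proof. ∎

### A.5 Proof of Theorem 4

We first establish the properties of $P$ and show how to apply it. We then show that each stage preserves a bound on the covariance of the generator.

**Lemma 8.** *With probability $0.99$ over $Q$, we have $\|\bar P\Sigma^{1/2}\|^2\le2\mu$, and $\|Px\|\le\sqrt2\|Qx\|$ for all $x$.*

*Proof.* Let $U=Q\Sigma^{1/2}$ and $G=U^TU+\mu I$. Apply Lemma 1(b) with $\theta=1/2$ to $\Sigma(\Sigma+\mu I)^{-1}$, whose trace is at most $1/\mu$. It gives $\Sigma+\mu I\preceq2G$, so $\|\Sigma^{1/2}G^{-1/2}\|^2\le2$.

Since $U^TH^{-1}=G^{-1}U^T$, we have
$$P=\Sigma^{1/2}G^{-1}U^TQ,\qquad\bar P\Sigma^{1/2}=\mu\Sigma^{1/2}G^{-1}.$$
The claims follow from $\|G^{-1/2}U^T\|\le1$ and $G\succeq\mu I$. ∎

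**Lemma 9.** *Suppose that we can draw independent unbiased estimates of $u\in\mathbb R^d$ with second moment at most $V$, each a stored vector or a multiple of the current example. Fix a sign matrix $S$ and any constant $C$. Using $N^{O(1)}$ draws and examples and $O(m)$ numbers of memory, we can compute*
$$Su,\qquad S\Sigma u,\qquad H^{-1}Qu,\qquad H^{-1}Q\Sigma u$$
*with mean squared error $N^{-C}(1+V)$. The same holds for $SPu$ and for the stored vector $P^Tu$.*

*Proof.* For $Su$, average the sketches of the draws.

For $S\Sigma u$, take a draw $\hat u$ and a fresh one-row sign matrix $s$, and remember the scalar $s\hat u$. Then read a new example $x$. The vector $(s\hat u)(sx)\,x$ is an unbiased estimate of $\Sigma u$ with second moment at most $3V$, so we can again average.

To compute $a_*=H^{-1}a_0$ for $a_0$ in memory, start from $a=0$ and iterate $a\leftarrow a+(a_0-\hat Ha)/(2d)$. Here $\hat H$ is the empirical version of $H$ on a fresh batch, and $\hat Ha$ is accumulated one example at a time. Since $\mu I\preceq\hat H\preceq2dI$, each step contracts $a-a_*$ by a factor $1-\mu/(2d)$ and adds $(H-\hat H)a_*/(2d)$. Polynomially many steps with batches of polynomial size therefore suffice.

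Finally, $SPu=S\Sigma Q^T(H^{-1}Qu)$ and $P^Tu=Q^T(H^{-1}Q\Sigma u)$. All these maps have norm $N^{O(1)}$, so estimation and rounding errors compose as claimed. ∎

Let $\sigma=1/20$ and $\Gamma=\sigma^2(\bar P^T\bar P+\mu I)$. Condition on everything stored in stages $0,\dots,j-1$, so that calls to $\mathrm{Gen}_j$ are independent and identically distributed. Let $w_j$ be their exact mean. We prove by induction that
$$\operatorname{Cov}(\mathrm{Gen}_j)\preceq\Gamma,\qquad\|w_{j+1}-w_*\|\le\frac1K\|w_j-w_*\|+\frac\epsilon8.\tag{11}$$
The covariance bound is trivial for $j=0$. Since $L(w_*)\le\ln2$, we have $\|w_*\|\le1.2\sqrt\kappa$. Thus (11) keeps every iterate within norm $3\sqrt\kappa$.

Fix a stage and write $w=w_j$. The stage relies on a bounded number of events. By our choice of constants, and because $J\le K$, each fails with probability at most $1/(1000J)$.

**Step 1: The Taylor estimator.** Call $x$ *good* if $\|Qx\|\le2$ and $|\langle\nu_0-w,x\rangle|\le1/4$. For good $x$, Lemma 8 gives $\|\bar Px\|\le4$. Therefore
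$$\mathbb E\langle\nu_i-\nu_0,x\rangle^2\le17\sigma^2+1/16\le1/4.$$
The function $f(t)=1/(1+e^t)$ has modulus at most $1$ on the strip $|\operatorname{Im}t|\le\pi/2$. Cauchy's estimate gives $|f^{(j)}|/j!\le1$ on the real line.

By independence of the $\nu_i$, the mean of $\phi_z(x)$ is a Taylor polynomial of $f$. So for every $z$ and every good $x$,
$$\big|\mathbb E\phi_z(x)-f(\langle w+R^Tz,x\rangle)\big|\le4^{-K},\qquad\mathbb E\phi_z(x)^2\le\Big(\sum_{j\ge0}2^{-j}\Big)^2=4.\tag{12}$$

For arbitrary $x$ in the unit ball, the same calculation gives $\mathbb E\phi_z(x)^2\le N^{O(K)}$. Apply Lemma 1(b) to $Q$ with the projection onto $x$. Apply it also to $S_0$ with the projection onto $\operatorname{span}\{w,x\}$ and $\theta=1/(32\sqrt\kappa)$. By Lemma 9, we may assume $\|\nu_0-S_0^TS_0w\|\le1/8$. A fixed $x$ then fails to be good with probability at most $N^{-CK}$, with $C$ as large as we wish. Markov's inequality lets us assume that, for every $z$,
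$$\mathbb E\big[(1+\phi_z(x)^2)\,\mathbf 1\{x\text{ is not good}\}\big]\le N^{-2K}.\tag{13}$$

**Step 2: Progress.** By Lemma 1(a) and Markov's inequality, $\mathbb E_xe^2\le2000J\|w-w_*\|^2/m$. The hypothesis of Lemma 7(c) holds by Lemma 1(b), since $\operatorname{tr}A\le\kappa$. Thus
$$\|w^+-w_*\|\le\|w-w_*\|/K.$$
By (12) and (13), the gradient estimates in Algorithm 2 have second moment $N^{O(1)}$ and bias at most $3\sqrt d\,4^{-K}$. Lemma 2 makes $\|z-z_*\|$ smaller than any fixed inverse polynomial in $N$, in $N^{O(1)}$ steps. Since $f$ is $1$-Lipschitz,
$$\|w'-w^+\|\le\kappa\sqrt d\,\|z-z_*\|+3\kappa4^{-K}\le\epsilon/16.$$

**Step 3: Implementation error.** Each draw of $\kappa\phi_z(x)x$ with fresh $\nu_1,\dots,\nu_K$ is an unbiased estimate of $w'$. Lemma 9 therefore supplies the two vectors stored in line 3 of the stage.

Within a call to $\mathrm{Gen}_{j+1}$, the $\nu_i$ are held fixed. Then $\kappa\phi_z(x)x$ is an unbiased estimate of $\tilde w$ that costs one example and no further recursion. Its second moment, averaged over the $\nu_i$, is at most $5\kappa^2$. Lemma 9 computes $a=S(Pw'+\bar P\tilde w)$, and then the stored vector $P^Tw'+S^Ta-P^TS^Ta$, which is (4).

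For the analysis, replace $\phi_z(x)$ by $0$ whenever $x$ is not good, and redefine $\tilde w$ and $w'$ accordingly. Let $\nu^\circ$ be the exact value of (4) after this change. By (13) and Lemma 9, for any fixed inverse polynomial $\eta$, the vector $w'$ moves by at most $\eta$ and the actual output $\nu$ satisfies
$$\mathbb E\|\nu-\nu^\circ\|^2\le\eta^2.\tag{14}$$
Since $\mathbb E\nu^\circ=w'$, Step 2 and (14) prove the second part of (11) when $\eta\le\epsilon/32$. In particular, $\|w'\|\le4\sqrt\kappa$.

**Step 4: Covariance.** Fix a unit vector $u$ and let $h(x)=\kappa\langle u,\bar Px\rangle$. Then
$$\langle u,\bar P\tilde w\rangle=\mathbb E_x[h(x)\phi_z(x)],$$
and Lemma 8 gives $\mathbb Eh^2\le2\mu\kappa^2$ and $\|\Sigma^{1/2}\Gamma\Sigma^{1/2}\|\le3\sigma^2\mu$.

The value $\phi_z(x)$ is affine in $\langle\nu_i,x\rangle$. Its slope $\beta_i(x)$ depends only on the other copies and satisfies
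$$\mathbb E\beta_i(x)^2\le\Big(\sum_{j\ge i}2^{1-j}\Big)^2=4^{2-i}.$$
Given the other copies, (9) shows that the variance of $\langle u,\bar P\tilde w\rangle$ over $\nu_i$ is at most $3\sigma^2\mu\,\mathbb E_x[h^2\beta_i^2]$. The Efron-Stein inequality bounds the total variance by the sum of these expected conditional variances:
$$\operatorname{Var}\langle u,\bar P\tilde w\rangle\le3\sigma^2\mu\cdot2\mu\kappa^2\sum_{i\ge1}4^{2-i}=32\sigma^2(\mu\kappa)^2=\sigma^2/8.$$

Let $\hat w=Pw'+\bar P\tilde w=w'+\bar P(\tilde w-w')$. By (9), (12) and Lemma 8,
$$\mathbb E\|\hat w\|^2\le16\kappa+8\mu\kappa^2\le17\kappa.$$
Lemma 1(a) and the law of total variance now give
$$\operatorname{Cov}(S^TS\hat w)\preceq(34\kappa/m+\sigma^2/8)\,I\preceq(\sigma^2/4)\,I.$$
Hence $\operatorname{Cov}(\nu^\circ)\preceq\frac{\sigma^2}4\bar P^T\bar P$. By (14),
$$\operatorname{Cov}(\nu)\preceq\tfrac{\sigma^2}2\bar P^T\bar P+2\eta^2I\preceq\Gamma,$$
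provided that $2\eta^2\le\sigma^2\mu$. This completes the induction.

**Step 5: Output and resources.** By (11), $\|w_J-w_*\|\le\epsilon\|w_*\|/8+\epsilon/4$. Averaging one coordinate over polynomially many calls to $\mathrm{Gen}_J$ solves the one-weight problem. For all weights, compute $Sw_J$ by averaging, for each of $O(\log d)$ sign matrices $S$ with $O(\epsilon^{-2})$ rows. By Lemma 1(a), the medians of $\langle Se_i,Sw_J\rangle$ are accurate for all $i$ with probability $0.99$.

The invariant (11) is the same at every level, so the polynomial bounds above do not depend on $j$. A call to $\mathrm{Gen}_{j+1}$ makes $K$ recursive calls and reads $N^{O(1)}$ further examples. Setting up each stage takes $N^{O(1)}$ calls. Since $K^J\le8K/\epsilon$, the total number of examples is $N^{O(1)}$.

The stage data and the recursion stack hold $O(JKm)=\tilde O(\kappa)$ numbers. The coefficient vectors returned by the generators have polynomial second moments, and there are polynomially many calls. With probability $0.99$ they all have polynomial norm, and we abort otherwise. Every number in the computation is then at most $N^{O(K)}$, so $O(K\log N)$ bits per number suffice. The failure probabilities sum to less than $0.1$. ∎

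### A.6 Proof of Theorem 5

We use recursive squaring in the manner of Savitch (1970). Here $w_*=(\Sigma+\lambda I)^{-1}\mathbb Ex$. Define
$$A_0=I-\tfrac12(\Sigma+\lambda I),\qquad a_0=\tfrac12\mathbb Ex,\qquad A_{j+1}=A_j^2,\qquad a_{j+1}=a_j+A_ja_j.$$
Then $a_j=(I-A_j)w_*$, $\|A_j\|\le(1-\lambda/2)^{2^j}$ and $\|a_j\|\le\kappa$. For some $j=O(\log N)$, we therefore have $\|a_j-w_*\|\le N^{-2}$.

Compute any entry at one level by at most $2d+1$ sequential calls to the level below, keeping only a running sum. An entrywise error $\eta\le1$ grows to at most $5d\kappa\eta$ per level, including rounding. It thus suffices to estimate the level-zero entries to within $N^{-O(\log N)}$.

We estimate each such entry from $N^{O(\log N)}$ fresh examples whenever it is requested. By Hoeffding's inequality, all these estimates succeed with probability $0.99$. The stack has $O(\log N)$ frames of $O(\log^2N)$ bits each.

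This yields any weight to within $2N^{-2}$. For all weights, compute them one at a time and add them to the sign sketches of Step 5 in Appendix A.5. ∎

### A.7 Proof of Corollary 1

The upper bounds are Theorems 3–5. For the cap at $d$, apply Lemma 2 directly in $\mathbb R^d$, or, for the square loss, store the weights computed in Appendix A.6.

Theorem 1 gives all lower bounds that involve $\lambda$. It remains to prove the $\epsilon^{-2}$ term for the all-weights problem. Let $d'=\min\{d,\lfloor1/(10\epsilon^2)\rfloor\}$, and let every example equal a fixed vector $u\in\{\pm d'^{-1/2}\}^{d'}$.

For each of the four losses, $w_*=Wu$ with $W\ge1/3$, because $f(1/3)>\lambda/3$. Accurate estimates have error at most $3\epsilon W<W/\sqrt{d'}$, so they determine $u$. Hence $2^B\ge\frac23\,2^{d'}$, and $B\ge d'-1$. ∎
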